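# RECAP: Order-Optimal Finite-Budget Regret for Robust Crowdsensing with Arbitrary Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—In budget limited robust crowdsensing, an owner repeatedly hires at least $m$ out of $d$ participants at known prices while learning their sensing values. The BLISS policy of Han, Zhang and Luo has regret $O(d\log G)$ for a budget $G$, but its hidden coefficient grows with $d$, $m$ and the spread of the prices. We determine the worst-case finite-budget regret up to absolute constants. Suppose that weighted sensing values lie in $[0,1]$ and are i.i.d. over time, with any dependence among participants. Let $R$ be the budget times the best revenue-cost ratio, and suppose that every engagement other than the best one loses at least $\Delta\le 1$ per slot. For all prices and budgets, our policy RECAP has regret of order at most**
$$\min\Big\{\sqrt{dR},\ \frac{m+(d-m)\ln(e+R\Delta^2/d)}{\Delta}\Big\}.$$
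**When $m<d$, $\Delta\le1/16$ and $R\ge256d$, no policy has a smaller order in the worst case. Without assuming a unique best engagement, RECAP also divides the coefficient of the BLISS bound by at least $d$, up to an absolute constant. On explicit instances, the actual regret of BLISS is $\Omega(m)$ times that of RECAP.**

## I. Introduction

A crowdsensing owner buys data from people whose reliability it does not know. It must hire several of them at once for the data to be useful, and it pays for every trial from a fixed budget. Han, Zhang and Luo [1] formalized this problem and proposed BLISS, which always hires the group with the best optimistic ratio of revenue to cost. Their main theorem bounds the regret by $O(d\log G)$.

This notation hides a large coefficient. Even with unit prices and weights, the coefficient of $\ln G$ in [1] is at least $10md^2/\Delta$, where $\Delta$ is the smallest per-slot loss of a wrong group. The general semi-bandit analysis [3], which carries over to ratios as in [4], gives the order $md/\Delta$. With equal prices, the factor $m$ can be removed by comparing participants in pairs [5].

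Unequal prices obstruct such comparisons. Whether a cheap participant should replace an expensive one depends on the return on money, and hence on everyone else in the group. Errors in the estimates of all $m$ members therefore affect each comparison.

We show that this coupling costs an additive term of order $m/\Delta$, which does not grow with the budget. Our policy, *REvenue-Clocked Adaptive Participant selection* (RECAP), keeps the selection step of BLISS and changes its index. Our contributions are as follows:

- For a unique optimal group, we prove a finite-budget bound in the individual gaps. It has no factor $m$ and no price ratio in front of the logarithm (Theorem 1).
- Allowing ties, we improve the bound of [1] in its own parameters, up to an absolute constant (Theorem 2). We also prove a gap-free bound with no logarithm (Theorem 3).
- We prove a matching worst-case lower bound for all $m<d$, $\Delta\le1/16$ and $R\ge256d$ (Theorem 4).
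- We show that BLISS itself can lose a factor $\Omega(m)$, so no sharper analysis of it could give our bound (Theorem 5).

Sec. II states the model and Sec. III presents RECAP. Sec. IV analyzes it, and Sec. V compares it with BLISS. Earlier work is discussed in Sec. VI, and Sec. VII concludes. Complete proofs are in the Appendix.

## II. Modeling and Problem Formulation

### A. Background and Scenarios

Suppose that $m-1$ inexpensive participants are clearly worth hiring, but that they deliver qualified data only when a rare event occurs in their common area. The last place can go to a cheap, poor participant or to an expensive, good one.

If the first $m-1$ participants are productive, the owner should fill that place cheaply and so afford more slots. Otherwise it should pay for quality. The decision is uncertain even when both candidates are known perfectly. This scenario underlies our lower bound.

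### B. Models and Assumptions

Participant $i\in\{1,\dots,d\}$ has a known price $p_i>0$ and a known weight $\omega_i>0$. We choose the unit of revenue so that all $\omega_i\le1$, and we write $W=\sum_i\omega_i\le d$.

The vectors of sensing values $(X_{1,t},\dots,X_{d,t})\in[0,1]^d$ are i.i.d. over the slots $t$. Their law is unknown, and their coordinates may be dependent. Let $\tau_i=\mathbb E X_{i,t}$ and $\mu_i=\omega_i\tau_i$. For any vector $a$, write $a(S)=\sum_{i\in S}a_i$.

***Definition 1*** *([1]):* A *Feasible Sensing Engagement* (FSE) is a set of at least $m\ge1$ participants. A *policy* selects FSEs $S_1,S_2,\dots$ from past observations, possibly at random, subject to $\sum_tp(S_t)\le G$. In slot $t$ it observes $X_{i,t}$ for $i\in S_t$ and earns $\sum_{i\in S_t}\omega_iX_{i,t}$.

Let $\mathcal V$ be the family of FSEs, and put
$$\eta^*=\max_{S\in\mathcal V}\frac{\mu(S)}{p(S)},\qquad R=\eta^*G,\qquad r(S)=\eta^*p(S)-\mu(S).$$
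We call $S$ *optimal* if $r(S)=0$.

***Definition 2:*** For $0<\Delta\le1$, an instance is *$\Delta$-separated* if exactly one FSE $A$ is optimal and every other FSE has $r(S)\ge\Delta$. For $i\notin A$ we then put $\Delta_i=\min\{r(S):i\in S\in\mathcal V\}$.

### C. Problem Formulation

As in [1], the regret $\mathrm{Reg}$ is the expected revenue of the best affordable sequence of FSEs, minus that of the policy. The former is at most $R$, so
$$\mathrm{Reg}\le R-\mathbb E\sum_t\mu(S_t),$$
with equality when the price of an optimal FSE divides $G$.

Let $p_{min}$ and $p_{max}$ be the smallest and largest prices of an FSE, and let $\beta=\max_{S\in\mathcal V}\omega(S)/p(S)$. Let $\gamma$ and $\xi$ be the smallest and largest positive values of $r(S)/p(S)$. Theorem 4 of [1] bounds the regret of BLISS by
$$p_{max}\Big(\eta^*+\xi+\frac{10\beta^2\xi d}{\gamma^2}\ln\frac G{p_{min}}+\frac{\xi d\pi^4}{45}\Big).\tag{1}$$

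We seek bounds that hide no parameter. Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line, and
$$\ell(x)=\ln(e+x).$$

## III. RECAP Online Learning Algorithm

### A. Motivations

Two observations shape the index.

First, the owner needs the return on money to a given *relative* accuracy. A bonus that ignores the size of the mean greatly inflates the return of a group with many low-yield members. We therefore add the bonus on the square-root scale.

Second, the slot number is a poor measure of progress when one slot may cost far more than another. We measure progress by the revenue collected. A participant receives extra optimism when its cumulative delivery is below the weighted average of the crowd.

### B. Algorithm Details

Let $n_{i,t}$ be the number of times that $i$ was selected before slot $t$, and let $s_{i,t}$ be the sum of the values it delivered.

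**Algorithm 1: RECAP.** For $t=1,2,\dots$:

1. Compute the clock $z_t=1+\frac1W\sum_i\omega_is_{i,t}$.
2. For each $i$, set $\bar\lambda_{i,t}=1$ if $n_{i,t}=0$, and otherwise
$$\bar\lambda_{i,t}=\min\Big\{1,\ \frac1{n_{i,t}}\Big(\sqrt{s_{i,t}}+8\sqrt{\ell\big(z_t/(1+s_{i,t})\big)}\Big)^2\Big\}.$$
3. With $U_{i,t}=\omega_i\bar\lambda_{i,t}$, find $S_t\in\mathcal V$ maximizing $U_t(S)/p(S)$.
4. Stop if $S_t$ is unaffordable. Otherwise hire $S_t$ and update the statistics.

The policy needs neither $\Delta$ nor $R$, and it uses $G$ only to stop. By Lemma 1 below, step 3 may be restricted to sets of size $m$. It then takes $O(d)$ operations with the maximum weighted average algorithm of Eppstein and Hirschberg [6].

## IV. Performance Analysis

We first bound the loss of one slot by estimation errors. We then sum these errors, and finally give the lower bound.

If $R<W$, then $\mathrm{Reg}\le R\le\min\{W,\sqrt{WR}\}$ and Theorems 1–3 are immediate. Lemmas 2–6 therefore assume $R\ge W$. Fix an optimal FSE $A$, and write
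$$M=\mu(A),\qquad \pi_j=\mu_j/M\ \ (j\in A),\qquad r_t=r(S_t),\qquad V_t=\eta^*p(S_t)=\mu(S_t)+r_t.$$
Sums over $t$ range over the executed slots, and $\mathcal L=\sum_tr_t$. The two kinds of error are
$$b_{i,t}=(U_{i,t}-\mu_i)^+,\qquad \rho_{i,t}=(1-\bar\lambda_{i,t}/\tau_i)^+,$$
with $\rho_{i,t}=0$ if $\tau_i=0$. A random variable $H$ is *tame* if $H\ge1$ and $\mathbb EH^8\le C$.

### A. Properties of the FSE Selection

***Lemma 1:*** For any nonnegative vector $\mu$, some optimal FSE has size $m$. In a $\Delta$-separated instance, put $v_i=\mu_i-\eta^*p_i$. Then $\Delta_i=\min_{j\in A}v_j-v_i$, and every FSE $S$ satisfies
$$r(S)\ge\sum_{i\in S\setminus A}\Delta_i,\qquad |A\setminus S|\le|S\setminus A|\le r(S)/\Delta.\tag{2}$$

The indices are not always optimistic, but they fall short by at most a tame factor.

***Lemma 2:*** There is a tame $F$ such that, for all $t$,
$$\sum_{j\in A}\min\{U_{j,t},\mu_j\}\ge M/F,\qquad V_t\le F\,U_t(S_t).$$
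Moreover, $\mathrm{Reg}\le\mathbb E\mathcal L+CW$.

Participant $i$ is *lagging* in slot $t$ if $n_{i,t}<t/2$. Let $J_t$ be the set of lagging members of $A$, and let $B_t=b_t(A\setminus J_t)$.

***Lemma 3:*** In every slot,
$$r_t\le F\Big[b_t(S_t)+\mu(S_t)\sum_{j\in A}\pi_j\rho_{j,t}\Big].\tag{3}$$
In a $\Delta$-separated instance, also
$$r_t\le F\Big[b_t(S_t\setminus A)+b_t(S_t\cap J_t)+P_t+\sum_{j\in A}\pi_jx_{j,t}\rho_{j,t}\Big],\tag{4}$$
where
$$P_t=\min\{M,r_t/\Delta\}\min\{1,B_t/M\},\qquad x_{j,t}=\big(\mu(S_t)-M\mathbf 1\{j\in S_t\}\big)^+.$$
These coefficients satisfy $\sum_{j\in A}\pi_jx_{j,t}\le2r_t/\Delta$.

The term $P_t$ measures the damage from overestimating the return on money.

### B. Regret Bounds for RECAP

Let $\psi(a,x)=a^{1/4}(a+x)^{3/4}$. We bound each accumulated error by a tame multiple of $\psi(a,x)$, where $a$ is part of the desired bound and $x$ is part of $\mathcal L$. The inequalities hold along each sample path, so the weights and slots in them may depend on the whole run.

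***Lemma 4:*** For each $j$ and $\varepsilon>0$ there is a tame $H$ such that, for all weights $0\le x_t\le\mu(S_t)$,
$$\sum_tx_t\rho_{j,t}\le H\,\psi\Big(\frac W\varepsilon,\ \varepsilon\sum_tx_t\Big).$$

***Lemma 5:*** For each $i$ and $\varepsilon>0$ there is a tame $H$ with the following properties.

i) Over any $N$ slots in which $i$ is selected, the sum of $b_{i,t}$ is at most $H\omega_i\,\psi\big(\ell(\varepsilon^2R/W)/\varepsilon,\ \varepsilon N\big)$.

ii) Let $\varepsilon\le1$, and let $\bar N_i$ be the number of slots without $i$. Over the slots in which $i$ is selected while lagging, the sum of $b_{i,t}$ is at most $H\omega_i\,\psi(1/\varepsilon,\varepsilon\bar N_i)$.

***Lemma 6:*** In a $\Delta$-separated instance, $\sum_tP_t\le H\psi(W/\Delta,\mathcal L)$ for a tame $H$.

Since $\psi$ grows sublinearly in $x$, the resulting inequality can be solved for $\mathcal L$.

***Lemma 7:*** Suppose that $\mathcal L\le F\sum_kH_k\psi(a_k,x_k)$. Here $F$ and the $H_k$ are tame, the $a_k\ge0$ are deterministic, and the random $x_k\ge0$ satisfy $\sum_kx_k\le5\mathcal L$. Then $\mathbb E\mathcal L\le C\sum_ka_k$.

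These lemmas yield our main upper bound.

***Theorem 1:*** On every $\Delta$-separated instance, for all prices and budgets, RECAP satisfies
$$\mathrm{Reg}\le C\Big[\sum_{i\notin A}\frac{\omega_i^2}{\Delta_i}\,\ell\Big(\frac{R\Delta_i^2}{W\omega_i^2}\Big)+\frac W\Delta\Big].$$
In particular,
$$\mathrm{Reg}\le C\,\frac{m+(d-m)\,\ell(R\Delta^2/d)}{\Delta}.\tag{5}$$

The next two bounds allow several optimal FSEs.

***Theorem 2:*** On every instance that has a suboptimal FSE, RECAP satisfies
$$\mathrm{Reg}\le C\,\frac{p_{max}\beta^2}{\gamma}\ \ell\Big(\frac{\gamma^2G}{\beta^2p_{max}}\Big).$$

Up to the absolute constant, this divides the leading coefficient of (1) by $d\xi/\gamma\ge d$.

***Theorem 3:*** On every instance, RECAP satisfies $\mathrm{Reg}\le C\sqrt{WR}\le C\sqrt{dR}$.

### C. Optimality of the Bounds

Consider all $\Delta$-separated instances with parameters $d,m$ and with $\eta^*G\le R$. Let $\mathfrak M(d,m,\Delta,R)$ be the infimum, over policies, of the worst regret on these instances. A policy may know the weights, the prices, $G$, $\Delta$ and $R$.

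***Theorem 4:*** For $1\le m<d$, $0<\Delta\le1/16$ and $R\ge256d$,
$$c\,\Psi\le\mathfrak M(d,m,\Delta,R)\le C\,\Psi,\qquad \Psi=\min\Big\{\sqrt{dR},\ \frac{m+(d-m)\,\ell(R\Delta^2/d)}\Delta\Big\}.$$
RECAP attains the upper bound for all these parameters simultaneously.

For $d\ge2m$, instances with independent participants suffice for the lower bound. The additional term $m/\Delta$ comes from the dependent participants of Sec. II-A.

## V. Comparison with BLISS

We compare the two policies analytically and report no simulations. BLISS hires everyone in slot 1. Afterwards it maximizes the same ratio as RECAP, using the index $s_{i,t}/n_{i,t}+\sqrt{5\ln t/(2n_{i,t})}$.

***Theorem 5:*** For all $m\ge5$ and $0<\Delta\le1/16$, there is a $\Delta$-separated instance with $d=m+1$ on which BLISS has regret at least $(m-1)^2/(32\Delta)$, while RECAP has regret at most $Cm/\Delta$.

The sensing values in this instance are deterministic, so the loss of BLISS is caused by its bonuses and not by noise.

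## VI. Related Work

The model and the optimistic ratio rule are due to Han, Zhang and Luo [1], [2]. Single-play budgeted bandits were studied earlier by Tran-Thanh *et al.* [7]. Xia *et al.* [8] and Zhou and Tomlin [9] consider exactly $m$ plays with random costs, and the latter obtain $O(dm^4\log G)$. Perrault *et al.* treat ratio objectives for matroids [10] and for influence maximization [4]. Those four papers allow unknown costs, which we do not.

Bandits with knapsacks [11], [12] have square-root bounds with logarithmic factors, and they use confidence radii that shrink with the mean. Luedtke *et al.* [13] obtain exact asymptotic constants under a budget on the expected cost of each round. General asymptotic results such as [14] fix the instance before taking a limit, so they do not detect a term like $m/\Delta$.

The closest finite-time results without prices are those of Kveton *et al.* They give $O(md\log T/\Delta)$ over $T$ rounds for general semi-bandits [3]. For matroids they give a leading term $O((d-m)\log T/\Delta)$, with no term of order $m/\Delta$ [5]. Theorem 4 shows that unequal prices can force such a term.

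Several of our ingredients are borrowed. Confidence levels that decrease with an arm's own sample size go back to Lai [15] and to MOSS [16], [17], and Lattimore [18] lets them depend on the other arms' counts. RECAP replaces counts by delivered values. Bounding regret by a sublinear function of itself is the self-bounding technique, as in [19]. Lemma 1 uses Dinkelbach's linearization [20]. The second construction in Theorem 4 embeds the standard bandit lower bound [21].

## VII. Conclusion

We have determined the worst-case regret of budget limited robust crowdsensing on $\Delta$-separated instances, up to absolute constants, for $m<d$, $\Delta\le1/16$ and $R\ge256d$. One linear-time index policy attains it for all prices. Our constants are large and unoptimized, and we do not claim the exact asymptotic coefficient of an individual instance. Whether (5) extends to several optimal FSEs remains open; Theorems 2 and 3 do cover that case.

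## Appendix

We first collect four tools. The letter $H$ may change from line to line, and $\|\cdot\|_q$ is the $L^q$ norm. Every tame variable below is bounded by a sum of a few products of at most two variables with $\|\cdot\|_{16}\le C$. No independence between these variables is needed.

*Elementary facts.* We use
$$\ell(ax)\le\ell(x)+\ln^+a,\qquad \ell(ax)\le a\,\ell(x)\ \ (a\ge1),\qquad \ell(x)\le1+\sqrt x,\qquad \ln^+x\le\sqrt x.$$
The function $\psi$ is increasing in both arguments and homogeneous of degree one, and $\psi(a,x)\ge\max\{a,\sqrt{ax}\}$.

*Deviations.* List the values observed from $i$ in order, and extend the list by independent copies. Since $S_t$ is chosen before the values of slot $t$ are drawn, this sequence is i.i.d. Let $s_i(n)$ be its partial sums and $D_i(N)=\max_{n\le N}|s_i(n)-n\tau_i|$. Each value has second moment at most $\tau_i$, so the maximal Bernstein inequality gives
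$$\|D_i(N)\|_{16}\le C(1+\sqrt{N\tau_i}).\tag{6}$$
Nonnegativity gives $\mathbb Ee^{-\lambda(X_{i,t}-\tau_i)}\le e^{\lambda^2\tau_i/2}$ for $\lambda\ge0$. By Doob's inequality, for $\tau_i>0$,
$$\Pr\{\exists n\le N:\ n\tau_i-s_i(n)\ge x\}\le e^{-x^2/(2N\tau_i)}.$$
For $l\ge1$, let $E_{i,l}$ be the maximum of $(\sqrt{n\tau_i}-\sqrt{s_i(n)})^+$ over $2^{l-1}<n\tau_i\le2^l$. If $E_{i,l}\ge x>0$, then $n\tau_i-s_i(n)\ge x2^{(l-1)/2}$ for one such $n$. Hence
$$\Pr\{E_{i,l}\ge x\}\le e^{-x^2/4}.\tag{7}$$

*The clock.* Let $\bar z_t=1+\sum_{u<t}\mu(S_u)/W$. The increments of $z_t$ lie in $[0,1]$, and their conditional means are the increments of $\bar z_t$. Hence
$$e^{(z_t-1)-2(\bar z_t-1)}\quad\text{and}\quad e^{(\bar z_t-1)/2-(z_t-1)}$$
are supermartingales. Let $\Xi\ge0$ be the supremum over $t$ of both exponents. Ville's inequality gives $\Pr\{\Xi\ge x\}\le2e^{-x}$. Thus $H_0=2+2\Xi$ has $\|H_0\|_{16}\le C$, and
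$$\bar z_t/H_0\le z_t\le H_0\bar z_t\le2H_0R/W,\qquad z_t\le t.\tag{8}$$
Here we used $\sum_u\mu(S_u)\le R$ and $R\ge W$.

*An envelope.* Put
$$g_\varepsilon(y)=\varepsilon^{1/2}y^{-1/4}+\varepsilon^{-1/2}y^{-3/4}.$$
This function is decreasing, and for $a\ge1$,
$$g_\varepsilon(y)\ge2y^{-1/2},\qquad g_\varepsilon(y/a)\le ag_\varepsilon(y),\qquad \int_0^Yg_\varepsilon\le6\psi(1/\varepsilon,\varepsilon Y).\tag{9}$$
Suppose that a process $\zeta\ge0$ satisfies $\|\sup_{Y\le y\le2Y}\zeta(y)\|_{16}\le CY^{-1/2}$ for all $Y\ge1$. Then, for each fixed $\varepsilon>0$,
$$\zeta(y)\le Hg_\varepsilon(y)\ \text{ for all }y\ge1,\quad\text{with }\|H\|_{16}\le C.\tag{10}$$
Indeed, summing over $Y=2^l$ bounds the norm of $\sup_y\zeta(y)/g_\varepsilon(y)$ by
$$C\sum_l\big[(\varepsilon^22^l)^{1/4}+(\varepsilon^22^l)^{-1/4}\big]^{-1}\le C.$$

***Proof of Lemma 1:*** We have $r(S)=-v(S)$ and $\max_{S\in\mathcal V}v(S)=0$. Let $A'$ consist of $m$ participants with the largest $v_i$, and let $v_*=\min_{j\in A'}v_j$. Since $v(A')\le0$, we have $v_*\le0$. For $|S|\ge m$,
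$$v(S)\le v(A')+(|S|-m)v_*-\sum_{i\in S\setminus A'}(v_*-v_i).$$
Thus $A'$ is optimal and $r(S)\ge\sum_{i\in S\setminus A'}(v_*-v_i)$. Equality holds when a single $i$ replaces the worst member of $A'$. Under separation $A'=A$, so $\Delta_i=v_*-v_i\ge\Delta$. Together with $|S|\ge|A|$, this gives (2). □

***Proof of Lemma 2:*** Fix $j\in A$ with $\tau_j>0$. For a count $n\ge1$, the index is at least $\min\{1,(1+s_j(n))/n\}$. Hence $\tau_j/\bar\lambda_{j,t}\le1$ if $n\tau_j\le1$.

Otherwise let $2^{l-1}<n\tau_j\le2^l$. The ratio $\tau_j/\bar\lambda_{j,t}$ is at most $2^l$. It is at most $4$ if $E_{j,l}^2\le2^{l-3}$, since then $s_j(n)\ge n\tau_j/4$. So the ratio never exceeds
$$F_j=4+\sum_l2^l\,\mathbf 1\{E_{j,l}^2>2^{l-3}\},$$
which is tame by (7). Put $F=\sum_j\pi_jF_j$. Jensen's inequality gives $\sum_j\pi_j/F_j\ge1/F$, which is the first claim.

The selection rule gives
$$U_t(S_t)\ge(V_t/M)\,U_t(A),\tag{11}$$
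and hence the second claim. This also applies to the final, unaffordable FSE. Therefore $\eta^*$ times the unspent budget is at most $FW$, and $R-\sum_t\mu(S_t)\le\mathcal L+FW$. □

***Proof of Lemma 3:*** Drop the subscript $t$ and let $q=\mu(S)/M$. Since $V/M=q+r/M$, any vector $U'$ satisfying (11) obeys
$$r\,\frac{U'(A)}M\le U'(S)-qU'(A)=\sum_i\big(\mathbf 1_S(i)-q\mathbf 1_A(i)\big)(U'_i-\mu_i).\tag{12}$$

If $V\le M$, take $U'=U$. If $V>M$, replace $U_j$ by $\min\{U_j,\mu_j\}$ for all $j\in A$. This preserves (11), because the net coefficient $\mathbf 1_S(j)-V/M$ is negative. In both cases the left side of (12) is at least $r/F$.

On the right side, participants outside $A$ contribute at most $b(S\setminus A)$. Underestimated members of $A$ contribute at most
$$\sum_{j\in A}(q-\mathbf 1_S(j))^+\mu_j\rho_j=\sum_{j\in A}\pi_jx_j\rho_j.$$
Overestimated members of $A$ contribute nothing if $V>M$, and at most $(1-q)\,b(S\cap A)$ if $V\le M$. Since $x_j\le\mu(S)$, we obtain (3).

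For (4), only the case $V\le M$ remains. By (2),
$$M(1-q)\le\mu(A\setminus S)\le\min\{M,r/\Delta\}.$$
If $B\le M$, this gives $(1-q)B\le P$, and (4) follows. If $B>M$, then $r\le V\le M$ and $\Delta\le1$ give $r\le P$ directly.

Finally, again by (2),
$$\sum_j\pi_jx_j\le(\mu(S)-M)^++\mu(A\setminus S)\le2r/\Delta.\qquad\square$$

***Proof of Lemma 4:*** Suppose $\rho_{j,t}>0$, and write $y=n_{j,t}\tau_j$ and $s=s_{j,t}$. Then
$$\sqrt s+8\sqrt{\ell(z_t/(1+s))}<\sqrt y,$$
so $1+s<y$. Choose $l\ge1$ with $2^{l-1}<y\le2^l$. Using $1-u\le2(1-\sqrt u)$, we get $\rho_{j,t}\le\zeta(z_t)$, where
$$\zeta(z)=\sum_{l\ge1}2^{(3-l)/2}\Big(E_{j,l}-8\sqrt{\ell(z/2^l)}\Big)^+.$$
By (7), $\Pr\{(E_{j,l}-a)^+\ge x\}\le e^{-a^2/4}e^{-x^2/4}$ for $a\ge0$ and $x>0$. Hence $\|(E_{j,l}-a)^+\|_{16}\le Ce^{-a^2/64}$, and
$$\|\zeta(z)\|_{16}\le C\sum_l2^{-l/2}\min\{1,2^l/z\}\le Cz^{-1/2}.$$
As $\zeta$ is nonincreasing, (10) gives $\rho_{j,t}\le Hg_\varepsilon(z_t)$.

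Let $Y_t=\sum_{u\le t}x_u/W$. Then $Y_t\le\bar z_t\le H_0z_t$, so $g_\varepsilon(z_t)\le H_0g_\varepsilon(Y_t)$ whenever $x_t>0$. Since $g_\varepsilon$ decreases,
$$\sum_tx_t\rho_{j,t}\le HH_0W\int_0^{\sum_tx_t/W}g_\varepsilon.$$
Now apply (9). □

***Proof of Lemma 5:*** Write $n=n_{i,t}\ge1$, $s=s_{i,t}$, $D=D_i(n)$ and $\ell_0=\ell(z_t/(1+s))$. Take any positive $y\ge n\tau_i$, and put $L=\ell(z_t/y)$. Then $\ell_0\le L+\ln^+(y/(1+s))$ and $s\le y+D$. Hence
$$s\ell_0\le(2y+D)L,\qquad \ell_0\le L+\sqrt y.$$
Substituting into $n\bar\lambda_{i,t}\le s+16\sqrt{s\ell_0}+64\ell_0$ yields
$$n(\bar\lambda_{i,t}-\tau_i)\le C\big(D+\sqrt{yL}+L\big).\tag{13}$$
Take $y=n$. Because the index is at most $1$, we obtain
$$b_{i,t}/\omega_i\le C\Big(D_i(n)/n+\sqrt{\ell(z_t/n)/n}\Big).$$
By (6) and (10), $D_i(n)/n\le Hg_\varepsilon(n)$. If $z_t\le Z$, then $\ell(z_t/n)\le\ell(\varepsilon^2Z)+(\varepsilon^2n)^{-1/2}$. Thus
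$$b_{i,t}/\omega_i\le Hg_\varepsilon(n)+C\sqrt{\ell(\varepsilon^2Z)/n}.$$
This bound decreases in $n$, and different selections of $i$ have different counts. The count $0$ contributes at most $1$. So, over at most $N$ selections with $z_t\le Z$,
$$\sum b_{i,t}/\omega_i\le H\Big[\psi(1/\varepsilon,\varepsilon N)+\sqrt{N\ell(\varepsilon^2Z)}\Big],\qquad\|H\|_{16}\le C.\tag{14}$$

For i), take $Z=2H_0R/W$. Then $\ell(\varepsilon^2Z)\le2H_0\,\ell(\varepsilon^2R/W)$, and $\sqrt{ax}\le\psi(a,x)$ gives the claim.

For ii), a lagging participant has missed at least half of the first $t-1$ slots. Hence $n_{i,t}\le\bar N_i$ and $z_t\le t\le2\bar N_i+1$. Apply (14) with $N=\bar N_i+1$ and $Z=2N$. With $u=\varepsilon^2N\le1+\varepsilon^2\bar N_i$, the bracket equals
$$\varepsilon^{-1}\big[(1+u)^{3/4}+\sqrt{u\,\ell(2u)}\big]\le C\psi(1/\varepsilon,\varepsilon\bar N_i).\qquad\square$$

***Proof of Lemma 6:*** Put $y_t=tM/W$, $Y=\mathcal L/(\Delta W)$ and $L_t=\ell(z_t/y_t)$. We claim that, for a tame $H$ and all $t$,
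$$\min\{1,B_t/M\}\le H\big[g_\Delta(y_t)+Y^{1/4}y_t^{-3/4}\big].\tag{15}$$
This is immediate from (9) if $y_t<1$, so let $y_t\ge1$.

Each $j\in A\setminus J_t$ has $t/2\le n_{j,t}\le t$. Apply (13) to it with $y=t\tau_j+y_t$, so that $L\le L_t$. By Cauchy–Schwarz,
$$\sum_{j\in A}\omega_j\sqrt{t\tau_j+y_t}\le W\sqrt{2y_t}.$$
Therefore
$$\frac{B_t}M\le C\Big[\zeta(y_t)+\sqrt{\frac{L_t}{y_t}}+\frac{L_t}{y_t}\Big],\qquad \zeta(y)=\frac1y\sum_{j\in A}\frac{\omega_j}W\,D_j\Big(\frac{yW}M\Big).$$
After truncation at $1$, the last term is absorbed by the square root.

Since $\sum_{j\in A}(\omega_j/W)\sqrt{\tau_j}\le\sqrt{M/W}$, inequality (6) shows that (10) applies to $\zeta$. So $\zeta(y_t)\le Hg_\Delta(y_t)$.

By (2), $\mu(S_u)\le M+r_u/\Delta$, and hence $\bar z_t\le2y_t+Y$. Then (8) gives $L_t\le CH_0(1+\sqrt{Y/y_t})$. This proves (15).

The partial sums $\sum_{u\le t}\min\{M,r_u/\Delta\}/W$ are at most $\min\{y_t,Y\}$, and the right side of (15) decreases in $y_t$. Consequently
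$$\sum_tP_t\le HW\int_0^Y\big[g_\Delta(y)+Y^{1/4}y^{-3/4}\big]dy\le10H\,\psi(W/\Delta,\mathcal L).\qquad\square$$

***Proof of Lemma 7:*** For $H\ge1$ and $0<\theta\le1$,
$$H\psi(a,x)\le\theta(a+x)+\theta^{-3}H^4a\le\theta x+2\theta^{-3}H^4a.\tag{16}$$
To see the first inequality, distinguish whether $Ha^{1/4}\le\theta(a+x)^{1/4}$.

On each sample path take $\theta=1/(10F)$. Since $\mathcal L\le R$ is finite, we obtain $\mathcal L\le4000F^4\sum_kH_k^4a_k$. By Cauchy–Schwarz, $\mathbb EF^4H_k^4\le C$. □

***Proof of Theorem 1:*** Let $N_i$ be the number of selections of $i$, and sum (4) over $t$. Apply Lemma 5 i) with $\varepsilon_i=\Delta_i/\omega_i$ to each $i\notin A$. Apply Lemma 5 ii) and Lemma 4 with $\varepsilon=\Delta$ to each $j\in A$, and use Lemma 6. This gives an inequality as in Lemma 7, with the following terms.

| Term | $a_k$ | $x_k$ | Total of the $x_k$ |
|---|---|---|---|
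| $i\notin A$ | $(\omega_i^2/\Delta_i)\,\ell(\varepsilon_i^2R/W)$ | $\Delta_iN_i$ | $\le\mathcal L$ |
| lagging $j\in A$ | $\omega_j/\Delta$ | $\omega_j\Delta\bar N_j$ | $\le\mathcal L$ |
| $\sum_tP_t$ | $W/\Delta$ | $\mathcal L$ | $\mathcal L$ |
| underestimated $j\in A$ | $\pi_jW/\Delta$ | $\pi_j\Delta\sum_tx_{j,t}$ | $\le2\mathcal L$ |

The last column follows from (2) and Lemma 3. Lemmas 7 and 2 now give the first bound.

For (5), note that $\varepsilon\mapsto\ell(a\varepsilon^2)/\varepsilon$ is decreasing. Indeed, with $u=e+a\varepsilon^2$, its derivative has the sign of $2-2e/u-\ln u\le-\ln2$. As $\varepsilon_i\ge\Delta$, the sum over $i\notin A$ is at most
$$\sum_{i\notin A}\frac{\omega_i}\Delta\Big[\ell(R\Delta^2/d)+\ln\frac dW\Big]\le\frac{(d-m)\,\ell(R\Delta^2/d)+d}\Delta.$$
Finally, $W\le d\le m+(d-m)\,\ell(R\Delta^2/d)$. □

***Proof of Theorem 2:*** Put $\varepsilon=\gamma/\beta\le1$. Every suboptimal $S$ satisfies
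$$r(S)\ge\gamma p(S)\ge\varepsilon\,\omega(S)\ge\varepsilon\,\mu(S).$$
Sum (3) over the suboptimal slots only, and apply Lemma 5 i) and Lemma 4 to those slots. For each of the two lemmas, the second arguments of $\psi$ total at most $\mathcal L$. Lemmas 7 and 2 give
$$\mathrm{Reg}\le C\,(W/\varepsilon)\,\ell(\varepsilon^2R/W).$$
This expression increases with $W$ and with $R$. It remains to use $W\le\beta p_{max}$ and $R\le\beta G$. □

***Proof of Theorem 3:*** Put $\varepsilon=\sqrt{W/R}\le1$, $Z=2H_0/\varepsilon^2$ and $\Lambda=128\,\ell(Z)$. By (8), $z_t\le Z$. Expanding the index, with $n=n_{i,t}$, gives
$$\bar\lambda_{i,t}\le\tau_i+f_i(n)+\frac\Lambda{n+1},$$
where $f_i(0)=0$ and
$$f_i(n)=\frac{|s_i(n)-n\tau_i|+16\sqrt{s_i(n)}+16(Zs_i(n))^{1/4}}n.$$
Write $f_t=\sum_{i\in S_t}\omega_if_i(n_{i,t})$ and $h_t(S)=\sum_{i\in S}\omega_i/(n_{i,t}+1)$. Then
$$b_t(S_t)\le f_t+\Lambda h_t(S_t).\tag{17}$$

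*Step 1: the terms $f_t$ and $\rho_{j,t}$.* If $\tau_i=0$, then $f_i=0$. Let $\tau_i>0$.

For $n\tau_i\ge1$, apply (10) to $D_i(y/\tau_i)/y$, once with $\varepsilon$ and once with $1$. The second application gives $s_i(n)\le Hn\tau_i$. Together they give $f_i(n)\le H\tau_ig_\varepsilon(n\tau_i)$ for a tame $H$.

For $n\tau_i<1$, we have $\mathbb Ee^{s_i(n)}-1\le Cn\tau_i$. Hence $\|s_i(n)^a\|_{16}\le C(n\tau_i)^{1/16}$ for $a\in\{\frac14,\frac12,1\}$. Since $\sum_{n\le1/\tau_i}(n\tau_i)^{1/16}/n\le16$, these terms total at most $H/\varepsilon$ for a tame $H$.

By (9), $\sum_{n\le N}f_i(n)\le H_i\psi(1/\varepsilon,\varepsilon\tau_iN)$ for all $N$, with $H_i$ tame. Using (16) with $\theta=1$ and $\sum_t\mu(S_t)\le R$, we get
$$\sum_tf_t\le\varepsilon R+\frac2\varepsilon\sum_i\omega_iH_i^4.$$
Thus $\|\sum_tf_t\|_2\le C\sqrt{WR}$. By Lemma 4, the same bound holds for the norm of $\sum_t\mu(S_t)\sum_j\pi_j\rho_{j,t}$.

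*Step 2: the terms $h_t$.* Put $K=2\Lambda/\varepsilon$, and call a slot *sparse* if $U_t(S_t)\le Kh_t(S_t)$. In any other slot, (17) gives
$$\Lambda h_t(S_t)\le\tfrac\varepsilon2\big(\mu(S_t)+f_t+\Lambda h_t(S_t)\big).$$
So those slots contribute at most $\varepsilon R+\sum_tf_t$ to $\sum_t\Lambda h_t(S_t)$.

For the sparse slots, let $\Gamma_t=\max_{S\in\mathcal V}h_t(S)/(\eta^*p(S))$, which is nonincreasing in $t$. Since $U_t\ge h_t$, the selection rule and Lemma 2 give
$$\max\{\Gamma_t,1/F\}\le U_t(S_t)/V_t\le Kh_t(S_t)/V_t\le K\Gamma_t.\tag{18}$$
Group the sparse slots by the integer $l$ with $2^l<\Gamma_t\le2^{l+1}$. If $t_0$ is the first slot in the group of $t$, then
$$h_{t_0}(S_t)\le2\Gamma_tV_t\le2Kh_t(S_t).$$
Hence the participants with $n_{i,t}+1>4K(n_{i,t_0}+1)$ supply at most half of $h_t(S_t)$. Before passing that threshold, participant $i$ supplies at most $\omega_i(1+\ln4K)$ over the whole group. The sum of $h_t(S_t)$ over one group is therefore at most
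$$Q=2W(1+\ln4K).$$

In the groups with $2^l\ge K$ we bound the loss directly. By (18), $r_t\le V_t\le K2^{-l}h_t(S_t)$, so their total loss is at most $2Q$.

By (18) again, $\Gamma_t\ge1/(FK)$, so at most $2+\log_2(FK^2)$ other groups occur. They contribute at most $CW\ln^3(eFH_0/\varepsilon)\le CFH_0W/\varepsilon$ to $\sum_t\Lambda h_t(S_t)$. The same bound covers $2Q$.

Now apply (3) and (17) to all slots whose loss was not bounded directly, and take expectations using Hölder's inequality. Since $W/\varepsilon=\varepsilon R=\sqrt{WR}\ge W$, Lemma 2 completes the proof. □

***Proof of Theorem 4:*** The upper bound follows from Theorems 1 and 3.

For the lower bound, put $\delta=\max\{\Delta,\sqrt{d/R}\}$, so that $\delta\le1/16$ and $R\delta^2\ge d$. It suffices to prove the two bounds $cm/\delta$ (for $m\ge2$) and $c(d-m)\,\ell(R\delta^2/d)/\delta$ on $\delta$-separated instances. Indeed, if $\delta=\Delta$ they give the second term of $\Psi$, and otherwise they give $cd/\delta=c\sqrt{dR}$.

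All weights below equal $1$. We use the Bretagnolle–Huber inequality [21]: for any laws $\mathbb P,\mathbb Q$ and event $E$,
$$\mathbb P(E)+\mathbb Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}.$$

*Construction 1 ($m\ge2$).* Call participants $1,\dots,m-1$ the *core*.

- Each core member costs $1/(4(m-1))$. All of them deliver the same Bernoulli value, with mean $x/(m-1)$.
- Participant $m$ costs $3/4$ and delivers $0$.
- Participant $m+1$ costs $7/4$ and delivers $1/2$.
- Any remaining participant costs $3$ and delivers $0$.

Let $A_1$ and $A_2$ be the core together with $m$ and with $m+1$, respectively. Their prices are $1$ and $2$, and their ratios are $x$ and $x/2+1/4$. Every other FSE costs at least $5/2$ and earns at most $\mu(A_2)$, so its ratio is at most $\frac45\eta^*$.

Take $x=x_\pm=\frac12\pm2\delta$. Then $A_1$ is optimal for $x_+$, and $A_2$ is optimal for $x_-$. In both cases $\eta^*\ge7/16$. So each unit of money that is unspent, or spent on a suboptimal FSE, loses at least $\delta$. All FSEs cost at least $1$, so both instances are $\delta$-separated.

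Let $G=2\lceil m/(256\delta^2)\rceil\le m/(64\delta^2)$. Then $\eta^*G\le R$, and the benchmark equals $\eta^*G$. There are at most $G$ slots. For Bernoulli laws $\mathrm{KL}(a,b)\le(a-b)^2/(b(1-b))$, so the divergence between the two runs is at most $128\delta^2G/(m-1)\le4$.

Let $E$ be the event that at least $G/2$ is spent on $A_1$. The loss is at least $\delta G/2$ on $E$ under $x_-$, and on $E^c$ under $x_+$. One of the two regrets is therefore at least $e^{-4}\delta G/8\ge cm/\delta$.

*Construction 2.* Let $k=d-m$. Each core member now has price and deterministic value $1/(m-1)$; the core is empty if $m=1$. The other $k+1$ participants cost $1$ and have independent Bernoulli values. In the base instance, one of them has mean $\frac12+\delta$ and the other $k$ have mean $\frac12$. Alternative $i$ raises the mean of the $i$-th of these $k$ participants to $\frac12+2\delta$.

In each instance the optimal FSE is the core plus the best other participant. To check this, evaluate $\mu_j-\eta p_j$ at the ratio $\eta$ of that FSE. The result is positive on the core and nonpositive elsewhere. By Lemma 1, all gaps are at least $\delta$.

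A suboptimal FSE with $s$ members outside the core costs at most $s+1$ and loses at least $\delta\max\{1,s-1\}$. It thus loses at least $\delta/3$ per unit of money, as does unspent money.

Let $T=\lfloor R/2\rfloor$, and let $G$ be $T$ times the price of the optimal FSE, which is the same in all these instances. Then $\eta^*G\le R$, and the benchmark equals $\eta^*G$.

Let $\mathcal R$ be the largest regret of the policy on these instances. Some $i$ is selected $N_i$ times with $\mathbb EN_i\le\mathcal R/(k\delta)$ in the base instance. By the chain rule, the divergence from the base run to the run under alternative $i$ is at most $16\delta^2\,\mathbb EN_i\le y$, where $y=16\delta\mathcal R/k$.

The loss is at least $\delta T/6$ on $\{N_i>T/2\}$ in the base instance, and on its complement under alternative $i$. Hence $\mathcal R\ge\delta Te^{-y}/24$, which gives
$$ye^y\ge\frac{2T\delta^2}{3k}\ge\frac29\cdot\frac{R\delta^2}d.$$
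Since $R\delta^2/d\ge1$, we conclude that $y\ge c\,\ell(R\delta^2/d)$, as required. □

***Proof of Theorem 5:*** Use Construction 1 with $d=m+1$, $\delta=\Delta$ and $x=\frac12-2\Delta$, and replace the core values by their means. Let
$$T=\lfloor(m-1)^2/(16\Delta^2)\rfloor,\qquad G=4T.$$
The benchmark equals $\eta^*G$. Every FSE costs at most $11/4$, so the first $T$ slots are executed.

For $2\le t\le T$, put
$$\sigma_t=\sqrt{5\ln t/(2t)}\ge t^{-1/2}\ge4\Delta/(m-1).$$
If BLISS selects the optimal FSE $A_2$, its optimistic ratio is at least that of $A_1$. The index of participant $m+1$ is then at least the sum of the core indices, so
$$\tfrac12+\sigma_t\sqrt{t/n_{m+1,t}}\ \ge\ \tfrac12-2\Delta+(m-1)\sigma_t\ \ge\ \tfrac12+\tfrac{m-1}2\sigma_t.$$
As $m\ge5$, this forces $n_{m+1,t}\le T/4$. Thus $A_2$ is selected in at most $T/4$ of the first $T$ slots. The regret of BLISS is therefore at least $\frac34T\Delta\ge(m-1)^2/(32\Delta)$.

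On the other hand, $R\le2T\le m^2/\Delta^2$. By (5), the regret of RECAP is at most $C(m+\ell(m))/\Delta\le Cm/\Delta$. □
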